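# A LOWER BOUND FOR ADAPTIVE DIRECTION CHOICE IN HIT-AND-RUN SAMPLING

Claude

*Autonomous unpublished manuscript*

## Abstract

Artificial Centering Hit-and-Run (ACHR) imitates the optimal direction distribution of Kaufman and Smith by drawing directions from its own past. We show that this imitation has a polynomial cost for uniform sampling from a cube of large dimension $n$. The following bounds omit powers of $\ln n$. After a uniform start and a warmup of length $W$ between $n^2$ and $n^{10}$, one of the next $n^2$ iterates has total variation error at least $\min(1,n^4/W)$, although every warmup iterate is exactly uniform. For any start and any $W\le n^5$, iterates must be spaced $n^4$ steps apart to be within $n^{-2}$ of fresh uniform draws throughout the run. For ordinary Hit-and-Run from a uniform start, $n^3$ steps suffice. We obtain a similar separation for an effective sample size defined by the frequencies of boxes.

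## 1 Introduction

We ask how well a Hit-and-Run algorithm can learn its search directions from its own iterates. This section recalls the adaptive rule in question, reviews earlier work, and summarizes the lower bounds.

### 1.1 Optimal and adaptive directions

Kaufman and Smith [8] found the direction distribution that optimizes a bound on the convergence rate of Hit-and-Run. For a uniform target on a centered convex region, it is the distribution of the direction from the center to a uniform point. Their ACHR algorithm substitutes a random earlier iterate for the uniform point, and the mean of the iterates for the center. On ten-dimensional rectangles it performed about as well as the optimal rule. They left its convergence open.

One might expect the substitution to be harmless once the earlier iterates form a good sample. We show that a good sample itself forces a bias. Given such a sample, the walk on a cube moves slowly, so many recent iterates resemble the current point. Selecting any of them produces a long chord running into the interior. The walk then needs many steps to bring the proper number of coordinates back toward the boundary. Both the number of such iterates and the recovery time can be about $n^2$, which gives an error of about $n^4/m$ at iteration $m$.

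### 1.2 Earlier work

*Fixed direction distributions.* Lovász and Vempala [10] and Chen and Eldan [4] proved polynomial mixing bounds for Hit-and-Run with uniform directions, known as the Hypersphere Directions (HD) algorithm. Kook and Vempala [9] obtained a spectral gap bound, of order $n^{-2}$ on the cube, which we use for comparison. These results do not cover ACHR, whose iterates are not a Markov chain.

*Adaptive methods.* Atchadé and Wang [1] gave a two-state example in which an adaptive resampling algorithm has error of order $1/m$. Brown and Rosenthal [3] proved subgeometric lower bounds that hold over classes of adaptation strategies. It is also familiar from adaptive direction sampling [6] that a move along a line through an anchor point needs a Jacobian correction. ACHR makes such a move, uncorrected, whenever it selects the current iterate. That event has probability only about $1/m$, and the subject of this paper is the additional factor $n^4$.

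*Experiments.* De Martino, Mori, and Parisi [5] observed nonuniform marginals when ACHR-based programs for metabolic networks were run on high-dimensional cubes. We analyze the algorithm as stated in [8], rather than those implementations. We know of no earlier proof that it is polynomially slower than HD on a convex region.

### 1.3 Results

For the uniform target on the cube, Section 6 proves the following bounds, stated here without logarithmic factors.

- Start uniformly, with warmup length $W$ between $n^2$ and $n^{10}$. Within $n^2$ further steps, some iterate has total variation error at least $\min(1,n^4/W)$. Every fixed direction distribution has error zero from this start (Corollary 6).
- Take any start, a run length $M$ between $n^3$ and $n^{10}$, and any $W\le M/2$. With high probability, the effective sample size defined in Section 2 is at most $\max(M^{1/3},M/n^4)$ at some time in the second half of the run. For HD from a uniform start it stays above $M/n^2$ (Corollary 7).
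- Take any start and any $W\le n^5$. The spacing needed for conditional accuracy $n^{-2}$ is at least $n^4$, compared with at most $n^3$ for HD from a uniform start (Corollary 8).

The results are asymptotic, and their logarithmic factors are large. They say nothing about dimension ten.

## 2 The ACHR Algorithm

Let $S=(-1,1)^n$, let $G$ be the uniform distribution on $S$, and put $L=\ln n$. We write $\|\cdot\|$ for the maximum norm and $d_{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $n$ exceeds a sufficiently large absolute constant.

Let $\mathcal F_m$ be the history of the run through $x^m$. Let $\mu_m$ be the empirical distribution of $x^0,\dots,x^m$, and let $s^m$ be its mean.

**Artificial Centering Hit-and-Run** [8]

1) Fix $x^0\in S$ and a warmup length $W\ge n$. Put $m=0$.
2) If $m<W$, draw a uniform direction $v$. Otherwise draw $y$ from $\mu_m$ and put $v=y-s^m$.
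3) Draw $\lambda$ uniformly from $\{\lambda: x^m+\lambda v\in S\}$. If $v=0$, take $\lambda=0$.
4) Put $x^{m+1}=x^m+\lambda v$, increase $m$ by one, and return to step 2.

A *box* is a product of subintervals of $(-1,1)$. Its *order* is the number of sides that differ from $(-1,1)$. The *effective size* $\operatorname{eff}(\mu)$ of a distribution $\mu$ on $S$ is the supremum of the numbers $N$ for which

$$\big|\sqrt{\mu(B)}-\sqrt{G(B)}\big|\le\sqrt{k/N}\qquad\text{for all } k\ge1 \text{ and all boxes } B \text{ of order at most } k. \tag{1}$$

The square root is the usual variance-stabilizing transformation for frequencies. By Proposition A1, a sample of $M\le n^{10}$ independent uniform points has effective size at least $cM/L$ with high probability.

The distributions satisfying (1) form a convex set, and each satisfies

$$|\mu(B)-G(B)|\le 2\sqrt{k\mu(B)/N}+k/N. \tag{2}$$

Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, we also have

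$$\operatorname{eff}(\mu)\ge4N\ \text{ and }\ d_{TV}(\mu,\mu')\le \frac1{4N}\quad\Longrightarrow\quad \operatorname{eff}(\mu')\ge N. \tag{3}$$

We will detect the bias with the set of *depleted* points,

$$D=\{x\in S:\ |x_j|>1-L^{-2}\text{ for at most } n/L^3 \text{ coordinates } j\}.$$

A uniform point has $n/L^2$ such coordinates on average, so Chernoff's inequality gives

$$G(D)\le \exp(-n/(8L^2)). \tag{4}$$

Finally, every square-integrable martingale in $\mathbb R^n$ with $Y^0=0$ satisfies

$$E\max_{t\le r}\|Y^t\|^2\le CL\sum_{t=1}^r E\|Y^t-Y^{t-1}\|^2. \tag{5}$$

This follows from Doob's inequality and the bound $E\|Y^r\|_p^2\le(p-1)\sum_t E\|Y^t-Y^{t-1}\|_p^2$ for $p\ge2$ (see [13]), on taking $p=L$.

## 3 A Single Step from a Good Sample

Throughout Sections 3–5, fix $N$ with $L^{101}\le N\le n^2$, and put

$$\varepsilon=N^{-1/2},\qquad \delta=L\varepsilon .$$

In this section $\mu$ is any distribution with $\operatorname{eff}(\mu)\ge N$, and $x$ is any point of $S$. The estimates hold for every $x$, so they remain valid when $x$ depends on the sample.

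Let $s$ be the mean of $\mu$. On boxes of order one, $\mu$ and $G$ differ by at most $2\varepsilon$, and hence $\|s\|\le4\varepsilon$. Draw $y$ from $\mu$, put $v=y-s$, and let $\Delta=\lambda v$ be the step from $x$. Define

$$B_u=\{y\in S: x+u(y-s)\in S\},\qquad q=\int_{-4}^4|u|\,\mu(B_u)\,du,\qquad \zeta=\delta(\sqrt q+\delta).$$

The number $q$ measures the mean square step size, and $\zeta$ will bound the errors. The set $B_u$ is a box. Write $2(1-p_j(u))$ for the length of its $j$th side.

Although $B_u$ can have order $n$, the next lemma shows that this matters only for a short range of $u$.

**Lemma 1** *There is a function $\eta$ on $[-4,4]$ with $\int\eta\le C\zeta$ such that, for every box $A$ of order at most two,*

$$|\mu(A\cap B_u)-G(A\cap B_u)|+\varepsilon\sqrt{\mu(B_u)}+\frac{G(B_u)}n\sum_jp_j(u)\le\eta(u). \tag{6}$$

**Proof:** By reflecting $\mu$ in the origin, it suffices to treat $u>0$. The $j$th side of $B_u$ is

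$$(-1,1)\cap\Big(s_j-\frac{1+x_j}u,\ s_j+\frac{1-x_j}u\Big).$$

These intervals shrink as $u$ grows. Since $|s_j|\le1/2$,

$$p_j(u)>0\ \text{ and }\ u'>u\quad\Longrightarrow\quad p_j(u')\ge\tfrac14(1-u/u'). \tag{7}$$

By continuity, choose $u_*>0$ with $G(B_{u_*})=1/N$. For $u\ne u_*$ put

$$\kappa=\kappa(u)=8L\,\frac{\max(u,u_*)}{|u-u_*|}.$$

Suppose $u<u_*$ and $B_u$ has order $k$. By (7), $n^{-2}\le G(B_{u_*})\le\exp(-k(1-u/u_*)/4)$. Thus $k\le\kappa$, and (2) applies to $A\cap B_u$ with order $\kappa+2$.

Suppose $u>u_*$. Then $B_u$ lies in a box of order at most $\kappa+1$ and $G$-measure at most $1/N$. If $B_{u_*}$ has order at most $\kappa$, it is such a box. Otherwise keep just $\lceil\kappa\rceil$ sides of $B_u$ for which $p_j(u_*)>0$, and apply (7). By (1), both $\mu(B_u)$ and $G(B_u)$ are then at most $C\kappa\varepsilon^2$.

In either case the first term of (6) is at most

$$C\big(\varepsilon\sqrt{\kappa\,\mu(B_u)}+\kappa\varepsilon^2\big). \tag{8}$$

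The second term obeys the same bound. For the third, use $\sum_jp_j(u)\le\ln(1/G(B_u))$, $z\ln(1/z)\le\sqrt z$, and $1/n\le\varepsilon$. These bound it by $\varepsilon\sqrt{G(B_u)}$. The case $A=S$ gives $G(B_u)\le C(\mu(B_u)+\kappa\varepsilon^2)$, so the third term also obeys (8).

Let $J$ be the set of $u\in[\varepsilon^2,4]$ with $|u-u_*|\ge\varepsilon^2$. Define $\eta$ by (8) on $J$. Put $\eta=3$ on the rest of $[0,4]$, which has length at most $3\varepsilon^2$. Now

$$\int_J\frac{\kappa(u)}u\,du\le8L\int_J\Big(\frac1u+\frac1{|u-u_*|}\Big)du\le CL^2 .$$

The Cauchy–Schwarz inequality gives $\int\eta\le C(L\varepsilon\sqrt q+L^2\varepsilon^2)=C\zeta$. ■

We record two consequences. Let $f$ be a smooth complex function on $[-1,1]$ with integral zero, and put $[f]=\sup|f|+\sup|f'|$. Put $\eta_j(u)=\eta(u)+G(B_u)p_j(u)$, whose average over $j$ is at most $2\eta(u)$. Write $E[F;B]$ for $E[F1_B]$. Then, for $j\neq k$,

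$$|E[f(y_j);B_u]|\le C[f]\,\eta_j(u),\qquad |E[f(y_j)\overline{f(y_k)};B_u]|\le C[f]^2\eta_j(u). \tag{9}$$

To see this, write $f(z)=f(-1)+\int_{-1}^1 f'(w)1_{\{z>w\}}\,dw$ and use (6) to replace $\mu$ by $G$. Under $G$ conditioned on $B_u$ the coordinates are independent, and the mean of $f(y_j)$ has modulus at most $2p_j(u)\sup|f|$.

Next let $F=n^{-1}\sum_jw_jf(y_j)$, where the $w_j$ are constants with $|w_j|\le1$. Expanding the square gives

$$E[|F|^2;B_u]\le C[f]^2\eta(u),\qquad E|F|^2\le C[f]^2\varepsilon. \tag{10}$$

In the first bound the diagonal terms are covered by $\mu(B_u)/n\le\eta(u)$. The second follows by the same calculation with $S$ in place of $B_u$ and (2) in place of (6).

**Lemma 2** *There are numbers $\zeta_1,\dots,\zeta_n\ge0$, with average at most $C\zeta$, such that*

*i) $E\|\Delta\|^2\le C(q+\delta^2)$;*

*ii) $|E\Delta_j|\le\zeta_j$ and $E\Delta_j^2\ge q/9-\zeta_j$;*

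*iii) $\zeta_j\le C(q+\zeta)$ whenever $|x_j|\le3/4$.*

**Proof:** Let $(-\alpha,\beta)$ be the interval of feasible step sizes, and let $Z$ be the event $\max(\alpha,\beta)>4$. On $Z$ we have $\|v\|<1/2$, so $\|y\|<0.6$. Restricting only $\lceil4L\rceil$ coordinates to $(-0.6,0.6)$ gives a box of $G$-measure at most $n^{-2}$. By (1), $\Pr(Z)\le C\delta^2$.

Put $\bar\alpha=\min(\alpha,4)$ and $\bar\beta=\min(\beta,4)$. For any bounded function $F$ of $y$,

$$E[(\bar\beta-\bar\alpha)F]=\int_{-4}^4\operatorname{sgn}(u)E[F;B_u]\,du,\qquad E[(\bar\alpha^2+\bar\beta^2)F]=2\int_{-4}^4|u|\,E[F;B_u]\,du. \tag{11}$$

In particular $E[\lambda^2;Z^c]\le2q$. Since $\|v\|\le2$ and $\|\Delta\|\le2$, part i) follows.

Put $\zeta_j=C(\delta^2+\int\eta_j)$ with $C$ large. Apply (9) to $f(z)=z$ and $f(z)=z^2-1/3$. Replacing $y_j$ by $v_j$ changes these expectations by at most $C\varepsilon\mu(B_u)\le C\eta(u)$. Given $v\ne0$, the first two moments of $\lambda$ are

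$$\frac{\beta-\alpha}2\qquad\text{and}\qquad\frac{\alpha^2-\alpha\beta+\beta^2}3\ge\frac{\bar\alpha^2+\bar\beta^2}6 .$$

Part ii) now follows from (11) and the bound on $\Pr(Z)$. The same calculation gives

$$|E[\lambda y_j;Z^c]|\le\zeta_j. \tag{12}$$

Finally, if $|x_j|\le3/4$, then $p_j(u)=0$ for $|u|\le1/8$. For other $u$ we have $G(B_u)\le8|u|\mu(B_u)+\eta(u)$. Integration proves iii). ■

We measure how sharply the distribution of the coordinates of a point is cut off by

$$\phi_\theta(x)=\frac1n\sum_je^{i\theta x_j}.$$

For a uniform point its mean is $\operatorname{sinc}\theta=\sin\theta/\theta$. The slow decay of this function reflects the jumps of the uniform density at $\pm1$. The next lemma shows that a step of moderate size damps $\phi_\theta$, while a general step can barely increase its mean square.

**Lemma 3** *Let $\theta\ge1$ and $\rho=2^{-10}$.*

*i) $E|\phi_\theta(x+\Delta)|^2\le|\phi_\theta(x)|^2+C\theta^3(\sqrt{q\zeta}+\zeta)$.*

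*ii) If $\|x\|\le1-4\rho$, then the event $H=\{\rho\le\lambda\le2\rho\}$ has probability at least $\rho/10$, and*

$$E[|\phi_\theta(x+\Delta)|;H]\le\frac{|\phi_\theta(x)|}{\rho\theta}+C\theta\sqrt\varepsilon .$$

**Proof:** Write $\phi_\theta(x+uy)=\operatorname{sinc}(\theta u)\phi_\theta(x)+r(u)$, where

$$r(u)=\frac1n\sum_je^{i\theta x_j}\big(e^{i\theta uy_j}-\operatorname{sinc}(\theta u)\big).$$

Then $|\phi_\theta(x+uy)|^2\le|\phi_\theta(x)|^2+g(u)$, with

$$g(u)=2\operatorname{sinc}(\theta u)\operatorname{Re}\big(\overline{\phi_\theta(x)}\,r(u)\big)+|r(u)|^2,\qquad g(0)=0 .$$

Since $|r|\le2$ and $|r'|\le2\theta$, we have $|g''|\le C(\theta^2|r|+\theta|r'|+|r''|)$. For $|u|\le4$, each of $\theta^2r(u)$, $\theta r'(u)$, and $r''(u)$ has the form required in (10), with $[f]\le C\theta^3$. Therefore

$$E[|g''(u)|;B_w]\le C\theta^3\sqrt{\mu(B_w)\eta(w)}\qquad(|u|,|w|\le4).$$

Off the event $Z$, Taylor's formula gives

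$$|g(\lambda)-\lambda g'(0)|\le\int_{-4}^41_{B_w}(y)\int_{|u|\le|w|}|g''(u)|\,du\,dw .$$

The expectation of the right side is at most $C\theta^3\int|w|\sqrt{\mu(B_w)\eta(w)}\,dw\le C\theta^3\sqrt{q\zeta}$.

The derivative $g'(0)$ is a linear form in $y$ with fixed coefficients of modulus at most $2\theta/n$. Hence $|E[\lambda g'(0);Z^c]|\le C\theta\zeta$ by (12). Off $Z$, replacing $x+\lambda y$ by $x+\lambda v$ costs at most $C\theta\varepsilon E[|\lambda|;Z^c]\le C\theta\zeta$. The event $Z$ contributes at most $C\delta^2\le C\zeta$. This proves i).

In ii), every step size in $[-2\rho,2\rho]$ is feasible. Given $v\ne0$, the density of $\lambda$ on that interval is at most $1/(4\rho)$, and off $Z$ it is at least $1/8$. The lower bound gives $\Pr(H)\ge\rho/10$. The upper bound and (10) give

$$E[|r(\lambda)|;H]\le\frac1{4\rho}\int_\rho^{2\rho}E|r(u)|\,du\le C\theta\sqrt\varepsilon .$$

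On $H$ we have $|\operatorname{sinc}(\theta\lambda)|\le1/(\rho\theta)$, and replacing $y$ by $v$ costs at most $C\theta\varepsilon$. ■

## 4 A Good Sample Makes the Walk Slow

Put

$$T=\lfloor N/L^{100}\rfloor,\qquad\tau=L^{-48},$$

so that $\varepsilon\le\delta\sqrt{3T}\le\tau$. Fix $m\ge\max(W,N^2)$, and condition on a history $\mathcal F_m$ for which

$$\operatorname{eff}(\mu_m)\ge4N\qquad\text{and}\qquad x^m\notin D. \tag{13}$$

For $m\le t\le m+3T$ we have $d_{TV}(\mu_t,\mu_m)\le3T/m\le1/(4N)$. By (3), $\operatorname{eff}(\mu_t)\ge N$ whatever the new iterates may be. Section 3 therefore applies, conditionally on $\mathcal F_t$, to each step $\Delta^t=x^{t+1}-x^t$. Denote the corresponding quantities by $q^t$, $\zeta^t$, and $\zeta^t_j$.

**Lemma 4** *Assume (13).*

*i) For $m\le a<m+3T$, with both sums over $a\le t<m+3T$,*

$$E\Big[\sum q^t\,\Big|\,\mathcal F_a\Big]\le C,\qquad E\Big[\sum\zeta^t\,\Big|\,\mathcal F_a\Big]\le C\tau .$$

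*ii) With probability at least $3/4$, for all $j$ and all $m\le a\le t\le m+3T$,*

$$|x^t_j|\ge3/4\quad\Longrightarrow\quad\operatorname{sgn}(x_j^t)\,x_j^a\ge1/2 .$$

**Proof:** Call the two expectations $Q$ and $P$. The Cauchy–Schwarz inequality gives $P\le\tau(\sqrt Q+1)$. By Lemma 2,

$$E[(x_j^{t+1})^2-(x_j^t)^2\mid\mathcal F_t]\ge q^t/9-3\zeta_j^t .$$

Sum over $t$, and average over a nonempty set $I$ of coordinates determined by $\mathcal F_a$. Since the walk stays in $S$,

$$Q/9\le\max_{j\in I}\big(1-(x_j^a)^2\big)+C\frac n{|I|}P. \tag{14}$$

Taking all coordinates gives $Q\le C$ and then $P\le C\tau$, which proves i).

Now take $a=m$ and $I=\{j:|x_j^m|>1-L^{-2}\}$. Because $x^m\notin D$, we have $|I|>n/L^3$, and (14) improves to $Q\le CL^{-2}$. By Lemma 2, $E\sum_t\|\Delta^t\|^2\le CL^{-2}$.

Let $Y$ be the martingale with $Y^m=0$ and increments $\Delta^t-E[\Delta^t\mid\mathcal F_t]$. By (5), $E\max_t\|Y^t\|^2\le C/L$. Let $C_0$ be the constant in Lemma 2 iii). By Markov's inequality, with probability at least $3/4$,

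$$\max_t\|Y^t\|\le\frac1{32},\qquad\max_t\|\Delta^t\|\le\frac1{16},\qquad C_0\sum_t(q^t+\zeta^t)\le\frac1{16}.$$

Suppose these bounds hold and some coordinate moves from below $1/2$ to at least $3/4$. Consider the steps from its last visit below $1/2$ to its first subsequent arrival at or above $3/4$. Each starts in $[7/16,3/4]$, so their conditional means total at most $1/16$. Their martingale parts also total at most $1/16$. This contradicts a displacement of at least $1/4$. Negative coordinates are treated in the same way. ■

## 5 The Lower Bound

The preceding lemmas lead to our principal theorem. It assumes nothing about how the history before time $m$ was produced.

**Theorem 5** *Consider ACHR with the uniform target on $S$. Let $L^{101}\le N\le n^2$, $T=\lfloor N/L^{100}\rfloor$, and $m\ge\max(W,N^2)$. Put*

$$R=T+\#\{a\le m:\ \|x^a-x^m\|\le1/4\}.$$

*Whenever $\operatorname{eff}(\mu_m)\ge4N$ and $x^m\notin D$,*

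$$\Pr(x^{m+3T}\in D\mid\mathcal F_m)\ge c\min\Big(1,\frac{TR}m\Big).$$

**Proof:** All probabilities are conditional on $\mathcal F_m$. Let $\sigma$ be the first time $t>m$ at which $\|x^t\|\le1-8\rho=1-1/128$.

*Entering the interior.* Say that an index $a\le t$ *agrees* with $x^t$ if $\operatorname{sgn}(x_j^t)x_j^a\ge1/4$ whenever $|x_j^t|\ge3/4$. Let $A_t\in\mathcal F_t$ be the event that at least $R/2$ indices agree with $x^t$. On the event in Lemma 4 ii), every index in $(m,t]$ agrees, as does every index counted in the definition of $R$. Hence $\Pr(A_t)\ge3/4$ for $m+T/2\le t<m+T$.

Fix such a $t$. Suppose that $\sigma>t$ and the algorithm selects an agreeing index. Since $\|s^t\|\le1/8$,

$$1/8\le\operatorname{sgn}(x_j^t)\,v_j\le9/8\qquad\text{whenever } |x_j^t|\ge3/4 .$$

At least one such coordinate exists, so the interval of feasible step sizes has length at most $16$. Any $\lambda\in[-1/8,-1/16]$ moves all these coordinates inward by at least $1/128$. It leaves the others with modulus at most $3/4+9/64$. Thus $\sigma=t+1$ with conditional probability at least $1/256$.

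Put $p=\Pr(\sigma\le m+T)$. Since $t+1\le2m$,

$$\Pr(\sigma=t+1)\ge\frac{cR}m\Pr(A_t,\ \sigma>t)\ge\frac{cR}m\Big(\frac34-p\Big).$$

Either $p\ge1/2$, or summing over $t$ gives $p\ge cTR/m$. In both cases

$$p\ge c\min(1,TR/m). \tag{15}$$

It remains to show that, given any history through a time $\sigma\le m+T$, the point $X=x^{m+3T}$ is depleted with probability at least $c$.

*Smoothing the coordinates.* Condition on such a history. A step with $\lambda\in[\rho,2\rho]$ has norm at most $4\rho$, so Lemma 3 ii) can be applied twice. With probability at least $c$, both of the next two step sizes lie in $[\rho,2\rho]$. Let $E^*$ denote expectation given this event as well. Then, for $\theta\ge1$,

$$E^*|\phi_\theta(x^{\sigma+2})|\le C(\theta^{-2}+\theta\sqrt\varepsilon).$$

Summing Lemma 3 i) over the remaining steps, and using Lemma 4 i) with the Cauchy–Schwarz inequality, gives

$$E\big[|\phi_\theta(X)|^2\mid\mathcal F_{\sigma+2}\big]\le|\phi_\theta(x^{\sigma+2})|^2+C\theta^3\sqrt\tau .$$

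Put $h=L^{-2}$, so that $\tau^{1/4}=h^6$. The last two estimates imply

$$E^*|\phi_\theta(X)|\le C(\theta^{-2}+\theta^2h^6)\qquad(\theta\ge1). \tag{16}$$

*Counting coordinates near the boundary.* Consider the tent function

$$\psi(z)=\Big(1-\frac{|z|}{2h}\Big)_+=\frac h\pi\int_{-\infty}^\infty\operatorname{sinc}^2(h\theta)\,e^{i\theta z}\,d\theta .$$

For $z\in(-1,1)$ we have $\psi(z-1-2h)=0$, and therefore

$$1_{\{z>1-h\}}\le2\big(\psi(z-1)-\psi(z-1-2h)\big).$$

Average this over the coordinates of $X$, and also over those of $-X$. The fraction $F$ of coordinates with $|X_j|>1-h$ then satisfies

$$F\le C\int_0^\infty\min\Big(h^2\theta,\frac1{h\theta^2}\Big)|\phi_\theta(X)|\,d\theta .$$

Since $|\phi_\theta|\le1$, the ranges $\theta\le1$ and $\theta\ge h^{-3}$ each contribute at most $Ch^2$. On the remaining range, the two terms of (16) contribute at most $Ch^2\ln(1/h)$ and $Ch^2$ to $E^*F$. Hence $E^*F\le CL^{-4}\ln L$.

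By Markov's inequality, $F\le L^{-3}$ with conditional probability at least $1/2$. This is the event $X\in D$, and (15) completes the proof. ■

## 6 Comparison of Adaptive and Uniform Directions

We first give ACHR an exactly uniform starting point. Every warmup iterate is then uniform, and any fixed direction distribution would keep all later iterates uniform. Any error is thus due to adaptation. The facts about HD used in this section are proved in Appendix A.

**Corollary 6** *Let $x^0$ have distribution $G$, and let $n^2L^{103}\le W\le n^{10}$. There is a time $t\in(W,W+n^2]$ at which the distribution $\nu$ of the ACHR iterate $x^t$ satisfies*

$$d_{TV}(\nu,G)\ge L^{-110}\min\Big(1,\frac{n^4}W\Big),\qquad \operatorname{KL}(\nu\,\|\,G)\ge L^{-110}\min\Big(n,\frac{n^5}W\Big)-1,$$

*where $\operatorname{KL}$ denotes relative entropy.*

**Proof:** Take $m=W$ and $N=\min(n^2,W/(n^2L^2))$. Then $N\ge L^{101}$ and $N^2\le W$. By (4) and Propositions A1 and A2, with probability $1-o(1)$ condition (13) holds and $R\ge n^2/(2L^3)$. For $t=W+3T$, Theorem 5 gives

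$$\nu(D)\ge cL^{-105}\min(1,n^4/W).$$

Now use (4), together with $d_{TV}(\nu,G)\ge\nu(D)-G(D)$ and $\operatorname{KL}(\nu\|G)\ge\nu(D)\ln(1/G(D))-\ln2$. ■

The next two results allow short warmups. Both use the fact that a sample which becomes good enough sets off the bias of Theorem 5.

**Corollary 7** *Let $n^3\le M\le n^{10}$. Each of the following holds with probability $1-o(1)$.*

*i) For ACHR with any start and any $W\le M/2$,*

$$\min_{M/2\le m\le M}\operatorname{eff}(\mu_m)\le L^{204}\max\big(M^{1/3},\,M/n^4\big).$$

*ii) For HD started from $G$, the same minimum is at least $cM/(n^2L)$.*

**Proof:** Part ii) follows from Proposition A1 and a union bound.

For i), take $N=\min(M^{1/3},n^2)$. The maximum in the statement equals $M/N^2$, which is at least $N$. For $M/2\le m\le M-3T$, let $\xi_m$ indicate that (13) fails or $x^{m+3T}\in D$. This variable is $\mathcal F_{m+3T}$-measurable, and Theorem 5 gives $E[\xi_m\mid\mathcal F_m]\ge cT^2/M$.

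Along each residue class modulo $3T$, the sum of the $\xi_m$ therefore stochastically dominates a binomial variable with mean at least $cT$. By Chernoff's inequality, $\sum_m\xi_m\ge cT^2$ except with probability $3Te^{-cT}=o(1)$.

Assume this bound on the sum. If $\operatorname{eff}(\mu_m)<4N$ for some $m\in[M/2,M]$, we are done. Otherwise $\xi_m=1$ means that $x^m$ or $x^{m+3T}$ is depleted, so $\mu_M(D)\ge cT^2/M$.

Choose a uniformly random set $I$ of $k=\lceil12L^3\rceil$ coordinates, and let

$$B=\{x\in S:\ |x_j|\le1-L^{-2}\text{ for all } j\in I\}.$$

Then $G(B)\le n^{-12}$. Each depleted point belongs to $B$ with probability at least $(1-2L^{-3})^k\ge c$. For some $I$, therefore, $\mu_M(B)\ge cT^2/M\ge4G(B)$. By (1),

$$\operatorname{eff}(\mu_M)\le CkM/T^2\le L^{204}M/N^2 .\qquad ■$$

**Example 1** Take $M=n^6$ and ignore logarithms. Stationary HD has effective size at least $n^4$ throughout the second half of the run. For every $W\le M/2$, ACHR has effective size at most $n^2$ at some time in that half.

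Our last comparison concerns the practice of keeping only every $\ell$th iterate for output. Call $\ell$ an *admissible spacing* if

$$E\,d_{TV}\big(\Pr(x^{m+\ell}\in\cdot\mid\mathcal F_m),\,G\big)\le n^{-2}\qquad\text{for all } m\ge0 .$$

By Proposition A3, HD started from $G$ has an admissible spacing of at most $Cn^3L$.

**Corollary 8** *For ACHR with any start and any $W\le n^5$, every admissible spacing is at least $n^4/L^{205}$.*

**Proof:** By convexity of total variation, any integer larger than an admissible spacing is admissible. It thus suffices to consider an admissible $\ell$ with $n^3\le\ell\le n^4$. Put $m=n^2\ell$ and $N=n^2/L^2$. Then $m\ge\max(W,N^2)$.

We use Berbee's coupling construction [2]. For each $\ell\le t<m$, maximally couple $x^t$, conditionally on $\mathcal F_{t-\ell}$, with a point $z^t$ of conditional distribution $G$. Use fresh auxiliary randomness each time. Then $\Pr(z^t\ne x^t)\le n^{-2}$, and the $z^t$ within each residue class modulo $\ell$ are independent.

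Each class contains $n^2-1$ points. By Proposition A1, with probability $1-o(1)$ every class has effective size at least $cn^2/L\ge16N$. By convexity, so does the empirical distribution $\nu$ of all the $z^t$. Also $E\,d_{TV}(\mu_m,\nu)\le3n^{-2}$. Markov's inequality and (3) now give $\operatorname{eff}(\mu_m)\ge4N$ with probability $1-o(1)$.

Admissibility and (4) imply $\Pr(x^t\in D)\le2n^{-2}$ for all $t\ge\ell$. In particular (13) holds with probability $1-o(1)$, and Theorem 5 yields

$$2n^{-2}\ge\Pr(x^{m+3T}\in D)\ge\frac{cT^2}{n^2\ell}.$$

Hence $\ell\ge cT^2\ge cn^4/L^{204}$. ■

## 7 Conclusion

The cube is a centered convex region, so it lies in the class for which ACHR was designed. Even there, drawing directions from the walk's own history creates a bias that no fixed direction distribution has. In the two senses made precise in Corollaries 7 and 8, ACHR is polynomially worse than uniform direction choice. The favorable experiments of [8] therefore cannot be extended to a guarantee, in either sense, that ACHR matches HD on all rectangles up to logarithmic factors.

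We have not proved matching upper bounds. Corollary 6 concerns one time shortly after the warmup, and for $W\le n^4$ its total variation bound is an inverse power of $\ln n$ rather than a constant. The proof traces the bias to recent iterates, which suggests studying a rule that withholds each iterate from the pool of directions until the walk has moved away from it.

## References

[1] Atchadé, Y. and Y. Wang. 2012. On the Convergence Rates of Some Adaptive Markov Chain Monte Carlo Algorithms. arXiv:1207.6779.

[2] Berbee, H.C.P. 1979. *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, Amsterdam.

[3] Brown, A. and J.S. Rosenthal. 2024. Upper and Lower Bounds on the Subgeometric Convergence of Adaptive Markov Chain Monte Carlo. arXiv:2411.17084.

[4] Chen, Y. and R. Eldan. 2026. Hit-and-Run Mixing via Localization Schemes. *Discrete & Computational Geometry* **75**, 747–794.

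[5] De Martino, D., M. Mori and V. Parisi. 2015. Uniform Sampling of Steady States in Metabolic Networks: Heterogeneous Scales and Rounding. *PLoS ONE* **10**, e0122670.

[6] Gilks, W.R., G.O. Roberts and E.I. George. 1994. Adaptive Direction Sampling. *The Statistician* **43**, 179–189.

[7] Jiang, B., Q. Sun and J. Fan. 2018. Bernstein's Inequality for General Markov Chains. arXiv:1805.10721.

[8] Kaufman, D.E. and R.L. Smith. 1998. Direction Choice for Accelerated Convergence in Hit-and-Run Sampling. *Operations Research* **46**, 84–95. (Numbering follows the manuscript of August 1994.)

[9] Kook, Y. and S.S. Vempala. 2026. Spectral Gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878.

[10] Lovász, L. and S. Vempala. 2006. Hit-and-Run from a Corner. *SIAM Journal on Computing* **35**, 985–1005.

[11] Lyons, T.J. and W. Zheng. 1988. A Crossing Estimate for the Canonical Process on a Dirichlet Space and a Tightness Result. *Astérisque* **157–158**, 249–271.

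[12] Naor, A., Y. Peres, O. Schramm and S. Sheffield. 2006. Markov Chains in Smooth Banach Spaces and Gromov-Hyperbolic Metric Spaces. *Duke Mathematical Journal* **134**, 165–197.

[13] Pinelis, I. 1994. Optimum Bounds for the Distributions of Martingales in Banach Spaces. *Annals of Probability* **22**, 1679–1706.

## Appendix A Uniform Direction Choice in the Cube

We use two known results. First, on a bounded open convex set containing a unit ball, HD has spectral gap at least $c/(n^2C_P)$, where $C_P$ is the Poincaré constant of the uniform distribution [9, Theorem 1.1]. For our cube $C_P=4/\pi^2$, so the gap is at least $c/n^2$.

Second, consider a reversible chain started from its stationary distribution $G$, with spectral gap at least $\gamma\in(0,1]$. Bernstein's inequality [7, Theorem 1.2] gives, for measurable $B$ and $z>0$,

$$\Pr\big(|\mu_m(B)-G(B)|>z\big)\le2\exp\Big(-\frac{c\gamma(m+1)z^2}{G(B)+z}\Big). \tag{17}$$

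Independent sampling is the case $\gamma=1$.

**Proposition A1** *For such a chain and any $m$, with probability at least $1-n^{-12}$,*

$$\operatorname{eff}(\mu_m)\ge c\min\big(\gamma(m+1)/L,\ n^{10}\big).$$

**Proof:** There are at most $n^{22k}$ open boxes of order at most $k$ whose endpoints are multiples of $n^{-10}$. Put $b_k^2=CkL/(\gamma(m+1))$, and apply (17) with $z=b_k\sqrt{G(B)}+b_k^2$. For large $C$, the failure probability for each box is at most $2n^{-40k}$. With probability at least $1-n^{-12}$, all these boxes, for all $k$, therefore satisfy $|\sqrt{\mu_m(B)}-\sqrt{G(B)}|\le2b_k$.

Almost surely no iterate has a coordinate on the grid. Up to its boundary, any box of order at most $k$ lies between two grid boxes of order at most $k$ whose $G$-measures are within $kn^{-10}$ of its own. Its error in (1) is thus at most $2b_k+\sqrt{kn^{-10}}$. ■

**Proposition A2** *Run HD from $G$, and let $W\ge n^2$. With probability at least $1-C/L$, at least $n^2/(2L^3)$ indices $a\le W$ satisfy $\|x^a-x^W\|\le1/4$.*

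**Proof:** Represent the direction by a standard Gaussian vector $v$. For an independent uniform point $x$,

$$\Pr(x+uv\in S\mid v)=\prod_j(1-|uv_j|/2)_+\le e^{-|u|\|v\|_1/2}.$$

Hence $E[\lambda^2\mid v]\le C/\|v\|_1^2$. We have $E\|v\|^2\le CL$ and $\|v\|\le\|v\|_1$, while $\|v\|_1\ge n/2$ except with probability $e^{-cn}$. It follows that $E\|\Delta^t\|^2\le CL/n^2$.

We now use the forward and backward martingale decomposition of Lyons and Zheng [11], in the manner of [12]. If $b(x)$ is the mean step from $x$, then for $a<W$,

$$2(x^W-x^a)=\Delta^a+\Delta^{W-1}+\sum_{a<t<W}\big(\Delta^t-b(x^t)\big)-\sum_{a<t<W}\big(-\Delta^{t-1}-b(x^t)\big).$$

The first sum is a martingale. By reversibility, the second is a martingale in reversed time. Inequality (5) gives $E\|x^W-x^a\|^2\le CL^2(W-a)/n^2$.

Each index with $0\le W-a\le n^2/L^3$ therefore fails the required bound with probability at most $C/L$. By Markov's inequality, more than half of them fail with probability at most $C/L$. ■

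**Proposition A3** *HD started from $G$ has an admissible spacing of at most $Cn^3L$.*

**Proof:** With probability at least $1-n^{-4}$, the point $x=x^m$ is at distance at least $n^{-5}$ from the boundary. From such a point, the next step has Euclidean length at least $n^{-10}$ except with probability $n^{-5}$.

By [8, Lemma 1], the transition density at $y$ is at most $2/(\omega_n\|y-x\|_2^n)$, where $\omega_n$ is the surface area of the unit sphere. After conditioning on a step of length at least $n^{-10}$, the density of $x^{m+1}$ with respect to $G$ is thus at most $n^{Cn}$.

The HD operator is an average of orthogonal projections, so it is positive semidefinite. By the spectral gap bound, it contracts mean-zero functions in $L^2(G)$ by a factor $1-c/n^2$. A further $Cn^3L$ steps reduce the error of the conditioned distribution below $n^{-3}$. The total expected error is at most $n^{-4}+n^{-5}+n^{-3}\le n^{-2}$. ■
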